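\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xs}{X^\star}
\newcommand{\ct}{^{\mathsf H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{Low Rank Phase Retrieval below $nr^2$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

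\begin{abstract}
In Low Rank Phase Retrieval (LRPR), an $n\times q$ matrix of rank $r$ with incoherent right singular vectors is observed through the magnitudes of $m$ independent Gaussian projections of each column. Existing guarantees for accuracy $\epsilon$ need $mq$ of order $nr^2(r+\log(1/\epsilon))$, times a power of the condition number. We give a polynomial-time algorithm that recovers the matrix once $mq\gtrsim nrd+q(r+\log(nq))$, with no dependence on the condition number or the accuracy. Here $d\le r$ is the dimension of an unknown subspace that holds a constant fraction of the energy of most columns. For bounded $d$, as for image sequences with a common background, this is the optimal order $(n+q)r$, up to an additive $q\log(nq)$. When the right singular vectors are also well spread, we prove a second bound in terms of the singular values alone. It is linear in $r$ for power-law singular values $j^{-p}$ with any $p>1/4$. Both results hold for real and complex measurements, and the first is stable to noise at a constant signal-to-noise ratio.
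\end{abstract}

\section{Introduction}
Phase retrieval (PR) asks for a vector of length $n$, given the magnitudes of $m$ linear measurements of it. For Gaussian measurement vectors, $m$ of order $n$ is necessary, and it is sufficient for both non-convex \cite{twf} and convex \cite{br,gs} methods. Far fewer measurements per signal can be enough if $q$ signals are acquired that together form a low rank matrix, as the frames of a slowly changing scene do. This is the Low Rank Phase Retrieval (LRPR) problem \cite{vne,nnv,nv}.

A rank-$r$ matrix has about $(n+q)r$ degrees of freedom. The published guarantees for LRPR need order $nr^3$ measurements, and more if the singular values are unequal. We show that unequal singular values can be turned into an advantage, often enough to close the whole gap.

\subsection{The LRPR Problem and Notation}

\subsubsection{The LRPR Problem}
Let $\F$ be $\mathbb R$ or $\mathbb C$, and let $\Xs=[x_1,\dots,x_q]\in\F^{n\times q}$ be a fixed matrix of rank $r$. We observe
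\begin{equation}\label{model}
y_{ik}=|a_{ik}\ct x_k|,\qquad i\in[m],\ k\in[q],
\end{equation}
where the $a_{ik}$ are known independent standard Gaussian vectors in $\F^n$, so that $\E[a_{ik}a_{ik}\ct]=I$. Each column is to be recovered up to a factor of modulus one. A zero column can be recognized from its measurements and removed, so we assume there is none.

Let $\Xs=U\Sigma V\ct$ be the reduced SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r$. Put $\kappa=\sigma_1/\sigma_r$ and $v_k=V\ct e_k$. Our first result needs only the assumption made in \cite{nv}.

\begin{assumption}[Right incoherence]\label{incoh}
$\max_k\|v_k\|\le\mu\sqrt{r/q}$, where $1\le\mu\le\sqrt{q/r}$.
\end{assumption}

Its sample complexity is governed by the following number.

\begin{definition}[Anchor dimension]\label{defd}
Fix a constant $\beta\in(0,1)$. The anchor dimension of $\Xs$ is the least integer $d\ge1$ for which some $d$-dimensional subspace $L^\star$ satisfies
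\[
\|P_{L^\star}x_k\|^2\ge\beta\|x_k\|^2\quad\text{for all but at most }\frac{dq}{\mu^2r}\text{ indices }k.
\]
\end{definition}
Taking $L^\star=\mathrm{range}(U)$ shows that $d\le r$ for every matrix. The algorithm is not given $L^\star$.

\subsubsection{Notation}
We write $\ct$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For $H=[h_1,\dots,h_q]$, let $\|H\|_{2,1}=\sum_k\|h_k\|$, and let $H_S$ be $H$ with the columns outside $S$ set to zero. $P_L$ is the orthogonal projector onto $L$, $P_L^\perp=I-P_L$, and $P_U=UU\ct$. We put
\[
\xi_k=x_k/\|x_k\|,\qquad \Xi=[\xi_1,\dots,\xi_q],\qquad \ell=\log(2nq),\qquad
\Err(Z,Z')=\sum_k\min_{|c|=1}\|z_k-cz_k'\|.
\]
$\Err$ is an upper bound on the phase-invariant Frobenius distance used in \cite{nv}. The letters $g,g'$ denote independent standard Gaussian scalars in $\F$, and $t_+=\max(t,0)$.

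Constants $C,c$ change from line to line. They may depend on $\beta$, or on $\gamma$ from Assumption \ref{spread}, and on no other problem parameter. ``With high probability'' (w.h.p.) means with probability at least $1-e^{-C_0\ell}$, where $C_0$ can be made any prescribed constant by enlarging the other constants. Thus any $Cq^2$ such events hold simultaneously w.h.p.

\subsection{Contributions, Existing Work, and Related Problems}

\subsubsection{Contributions}
Theorem \ref{main} shows that every incoherent matrix is recovered from $mq\ge C(\mu^2r(nd+q)+q\ell)$ measurements. This is linear in $r$ when $d$ is bounded. Even at the worst value $d=r$, it saves a factor $r$ over \cite{nv,gdmin} and removes their dependence on $\kappa$ and $\epsilon$.

Theorem \ref{main2} treats matrices whose right singular vectors are also well spread, as random ones are. Its main term is $(n+q)\sum_{j\le r}E_j^{-2}$, where $E_j$ is the fraction of the energy in the top $j$ singular values. Theorem \ref{noisy} extends Theorem \ref{main} to noisy data. To our knowledge, these are the first polynomial-time guarantees for model \eqref{model} that go below $nr^2$ measurements by exploiting the low rank.

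\subsubsection{Existing Work}
LRPR was introduced by Vaswani, Nayer and Eldar \cite{vne}. The first complete guarantee \cite{nnv} needed order $nr^4\log(1/\epsilon)$ measurements. Our starting point is Theorem 2.1 of Nayer and Vaswani \cite{nv}. It shows that alternating minimization (AltMinLowRaP) reaches accuracy $\epsilon$ from a total of
\begin{equation}\label{old}
C\Big(\kappa^8\mu^2nr^3+\big(\kappa^4\mu^2nr^2+q(r+\ell)\big)\log(1/\epsilon)\Big)
\end{equation}
measurements, provided that $nr\ge\log\log(1/\epsilon)$. Their later AltGD-Min algorithm \cite{gdmin} is faster and needs order $\kappa^6\mu^2nr^2(r+\log(1/\epsilon))$ measurements. These are the best published bounds that we know of; see also the survey \cite{survey}. When the phases are observed, rates nearly linear in $r$ are available \cite{lsjr,ddf}, but those methods use the linearity of the measurements.

\subsubsection{Related Problems}
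Our convex program is a column-wise form of PhaseMax, or anchored regression \cite{br,gs}, with the hinge penalty of \cite{hv}. Lee, Bahmani, Eldar and Romberg \cite{lber} added a nuclear norm to anchored regression in a different model, where each measurement involves the whole matrix. Their general-rank result needs a small condition number and an anchor close to $UV\ct$. We need only weak anchors for individual columns, and some of these may be missing.

The pairing of the nuclear and $\ell_{2,1}$ norms under one-sided incoherence appears in Outlier Pursuit \cite{xcs}. Bounded weights in spectral estimators are standard \cite{twf}. Our reuse of one batch for many tests is in the spirit of \cite{holdout}.

In sparse PR, it is known that large or decaying entries reduce the quadratic sample complexity \cite{jh,wr,cly}. Bounds in terms of a cumulative energy profile were given for sparse PR in \cite{xzw} and for sparse PCA in \cite{xwe}. Theorem \ref{main2} is a low rank counterpart of these results.

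\subsection{Organization}
Sec.~\ref{sec:alg} gives the algorithm, the two noise-free guarantees and a discussion. Sec.~\ref{sec:proof} states the lemmas and derives the theorems from them. Sec.~\ref{sec:noise} treats noise, and Sec.~\ref{sec:concl} concludes. The lemmas are proved in Appendix \ref{app:lemmas}, and the initializations are analyzed in Appendix \ref{app:init}.

\section{The Algorithm and Guarantees for Noise-Free LRPR}\label{sec:alg}

\subsection{Iterated anchored regression}
An \emph{anchor} for column $k$ is a unit vector $u_k$ whose correlation with $\xi_k$ is at least a small constant. The algorithm keeps a growing set $\cA$ of anchored columns. It alternates between estimating these columns and using the estimate to anchor more of them.

Let $\psi(t)=\min(|t|,1)$. Given two parameters $w>0$ and $\tau\in(0,1/2]$, set
\begin{equation}\label{params}
\theta=\frac12\min_{t\in[1,2]}\E\big[\psi(t|g|)(|g|^2-1)\big],\quad
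\alpha=\frac{\sqrt{\theta\tau}}2,\quad
\lambda=\frac{\alpha}{16w},\quad
K=\frac{2}{\E\big(\frac\alpha8\re g'-|g|\big)_+}.
\end{equation}
The expectation that defines $\theta$ is the covariance of two nondecreasing, nonconstant functions of $|g|$. It is therefore positive. It is also continuous in $t$ and at most $1$, so $\theta\in(0,1/2]$ is a numerical constant.

\emph{Moment matrices.} A \emph{batch} is a subset of $[m]$, and different batches are disjoint. A first batch gives an estimate $s_k$ of $\|x_k\|$, namely the average of its $y_{ik}$. Any other batch $\mathcal J$ gives the matrices
\[
Y_k=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\psi(y_{ik}/s_k)\,(a_{ik}a_{ik}\ct-I),\qquad k\in[q].
\]
One batch is kept for testing, and its matrices are called $Y_k^{\rm test}$.

\emph{Offers.} The operation $\mathrm{Offer}(L)$ computes, for each $k\notin\cA$, a unit vector $u\in L$ that maximizes $u\ct Y_k^{\rm test}u$. If the maximum is at least $\theta\tau/2$, column $k$ \emph{accepts}: it joins $\cA$, and $u_k=u$ is fixed from then on. Otherwise it \emph{declines}.

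\emph{The convex program.} Let $\cI$ be a batch of size $m_1=\lceil m/2\rceil$. We minimize
\begin{equation}\label{prog}
F(Z)=\lambda\|Z\|_*+\sum_{k\in\cA}\Big[\frac K{m_1}\sum_{i\in\cI}\big(|a_{ik}\ct z_k|-y_{ik}\big)_+-\re u_k\ct z_k\Big]
\end{equation}
subject to $z_k=0$ for $k\notin\cA$, and to $\im u_k\ct z_k=0$ and $\|z_k\|\le2s_k$ for $k\in\cA$.

Algorithm \ref{alg:main} combines these steps. All of its iterations use the same two batches. Algorithms \ref{alg:peel} and \ref{alg:double} are two choices for its initialization; the second is explained before Theorem \ref{main2}. Ties are broken by a fixed rule. The constants in the batch sizes are taken large compared with those in the lemmas.

\begin{algorithm}[t]
\caption{Iterated anchored regression}\label{alg:main}
\begin{algorithmic}[1]
\State Reserve $\cI$. Compute the $s_k$ from a batch of size $\lceil C\ell\rceil$, and the $Y_k^{\rm test}$ from a batch of size $\lceil C(r+\ell)\rceil$.
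\State Set $\cA\gets\emptyset$. Run Algorithm \ref{alg:peel} or Algorithm \ref{alg:double}. This updates $\cA$ and returns a subspace $L_0$.
\For{$t=1,2,\dots$}
\State $\hat X^t\gets$ a solution of \eqref{prog}; \ $\hat L\gets$ the span of its top $r$ left singular vectors.
\State $\mathrm{Offer}(L_0+\hat L)$. If no column accepts, return $\hat X=\hat X^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Initialization by peeling; $w=\mu\sqrt{r/q}$ and $\tau=\theta\beta/8$}\label{alg:peel}
\begin{algorithmic}[1]
\State Let $q_t=(1-\tau)^tq$, and let $T$ be the least $t\ge0$ with $q_t\le4d/w^2$.
\For{$t=0,\dots,T-1$}
\State Form the $Y_k$ from a new batch of size $\lceil C(n+\ell)d^2/q_t\rceil$.
\State Offer the span of the top $d$ eigenvectors of $\sum_{k\notin\cA}Y_k$.
\EndFor
\State Form the $Y_k$ from a new batch of size $\lceil C(n+\ell)dw^2\rceil$.
\State Return the span $L_0$ of the top $r$ eigenvectors of $\sum_{k\notin\cA}Y_k$.
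\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Initialization by doubling; $w=\mu\sqrt{r/(\gamma q)}$ and $\tau=\theta^3\gamma^2/1024$}\label{alg:double}
\begin{algorithmic}[1]
\State Let $b_j=\lceil CE_j^{-2}(j(n+q)/q+\ell)\rceil$ and $\cG=\{k: s_k^2\le\frac4q\sum_{k'}s_{k'}^2\}$.
\State Form the $Y_k$ from a new batch of size $b_1$. Let $L_1$ be the span of a top eigenvector of $\sum_{k\in\cG}s_k^2Y_k$. Set $j\gets1$.
\While{$j<r$}
\State Form $Y_k$ and $Y_k'$ from two new batches of size $b_j$.
\State For each $k$, let $z_k$ maximize $z\ct Y_kz$ over unit $z\in L_j$, and let $\rho_k$ be the maximum.
\State Let $\cB=\{k\in\cG:\rho_k\ge\theta\tau E_j/2\}$. Let $\tilde M$ have columns $s_k\rho_k^{-1/2}Y_k'z_k$ for $k\in\cB$, and $0$ otherwise.
\State Set $j\gets\min(2j,r)$. Let $L_j$ be the span of the top $j$ left singular vectors of $\tilde M$.
\EndWhile
\State $\mathrm{Offer}(L_r)$, and return $L_0=\{0\}$.
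\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for noise-free LRPR}
Throughout, $m$ is the \emph{total} number of measurements per column.

\begin{theorem}[Any incoherent matrix; real or complex measurements]\label{main}
Let Assumption \ref{incoh} hold, and let $d\le r$ be the anchor dimension of $\Xs$. Suppose that
\begin{equation}\label{cond1}
mq\ge C\big(\mu^2r(nd+q)+q\ell\big).
\end{equation}
Then, with probability at least $1-(nq)^{-10}$, Algorithm \ref{alg:main}, initialized by Algorithm \ref{alg:peel}, satisfies
\[
\Err(\hat X^t,\Xs)\le2^{2-t}\|\Xs\|_{2,1}\quad\text{at every iteration }t,
\]
and it stops after at most $q+1$ iterations with $\Err(\hat X,\Xs)=0$. From the same measurements, an estimate with $\Err\le\epsilon\|\Xs\|_{2,1}$ can be computed in time polynomial in $n,q,m$ and $\log(1/\epsilon)$.
\end{theorem}

Our second result is stated in terms of the energy fractions
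\[
E_j=\frac{\sigma_1^2+\dots+\sigma_j^2}{\sigma_1^2+\dots+\sigma_r^2},\qquad j\in[r].
\]
These numbers alone do not measure the difficulty. Appending an unrelated rank-one block of very large columns to any instance makes $E_1$ close to $1$ without making the instance easier. The next assumption excludes this. It says that the $v_k$ form an erasure-robust frame \cite{fm}.

\begin{assumption}[Spread right singular vectors]\label{spread}
For a constant $\gamma>0$, every $S\subseteq[q]$ with $|S|\ge q/4$ satisfies $\sum_{k\in S}v_kv_k\ct\succeq\gamma I$.
\end{assumption}
If $V$ is uniformly random and $q\ge Cr$, this holds with a numerical $\gamma$, with probability at least $1-e^{-cq}$.\footnote{Write $V\ct=(GG\ct)^{-1/2}G$, with $G$ an $r\times q$ standard Gaussian matrix. The slabs $\{x:|\re z\ct x|\le1/20\}$, $\|z\|=1$, have Gaussian measure below $0.06$ and VC dimension $O(r)$. By the VC inequality, none of them contains more than $q/8$ columns of $G$. Hence $G_SG_S\ct\succeq(q/3200)I$ whenever $|S|\ge q/4$. Also $\|G\|^2\le4q$.}
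Algorithm \ref{alg:double} first finds one strong direction. It then uses the weak phase information from the current subspace to learn a subspace of twice the dimension, and repeats.

\begin{theorem}[Bound in terms of the singular values]\label{main2}
Let Assumptions \ref{incoh} and \ref{spread} hold. Suppose that
\begin{equation}\label{cond2}
mq\ge C(n+q)\Big(\mu^2r+\sum_{j=1}^r\frac1{E_j^2}\Big)
\qquad\text{and}\qquad
m\ge C\ell\sum_{j=1}^r\frac1{jE_j^2}.
\end{equation}
Then, with probability at least $1-(nq)^{-10}$, Algorithm \ref{alg:main}, initialized by Algorithm \ref{alg:double}, stops after at most two iterations with $\Err(\hat X,\Xs)=0$.
\end{theorem}
The first condition in \eqref{cond2} implies the second when $q\ell\le n$. In general the second costs at most a factor $\ell$.

\subsection{Discussion}
Here we regard $\mu,\beta,\gamma$ as constants.

\subsubsection{When the sample complexity is optimal}
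Suppose that $x_k=x_0+f_k$, with an unknown background $x_0$, and with $f_k\perp x_0$ and $\|f_k\|\le R\|x_0\|$. Then $d=1$ for $\beta=1/(1+R^2)$, whatever the rank. Likewise, $d=1$ for images whose squared mean pixel value is at least $\beta$ times their mean squared pixel value; take $L^\star$ to be the constant images.

In both cases \eqref{cond1} reads $mq\gtrsim(n+q)r+q\ell$. For $\mu\ge2$, the incoherent matrices with $d=1$ contain an open subset of the rank-$r$ manifold, which has dimension $(n+q-r)r$ over $\F$. Hence no method can improve the order $(n+q)r$. Both examples have $\sigma_1^2\ge\beta\|\Xs\|_F^2$ and so $\kappa^2\ge\beta r$. For them, the bounds of \cite{nv} and \cite{gdmin} are at least of order $nr^7$ and $nr^6$.

For Theorem \ref{main2}, let $r_s=1/E_1$ be the stable rank. Since $E_j\ge\max(1/r_s,j/r)$,
\[
r\le\sum_jE_j^{-2}\le\int_0^\infty\min(r_s^2,r^2/t^2)\,dt=2r\,r_s .
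\]
The sum can be much smaller than $r\,r_s$. If $\sigma_j=j^{-p}$, then $E_j\asymp(j/r)^{1-2p}$ for $p<1/2$, and $E_j$ increases with $p$. Therefore, with constants depending on $p$,
\[
\sum_jE_j^{-2}\asymp
\begin{cases}r^{2-4p},&0\le p<1/4,\\ r\log(2r),&p=1/4,\\ r,&p>1/4.\end{cases}
\]
For $1/4<p<1/2$ the bound is linear in $r$, although order $r$ singular directions are needed to capture a constant fraction of the energy.

\subsubsection{Where the savings come from}
The iterations in \cite{nv} pay a factor $nr$ for a net of $n\times r$ matrices, and another factor $r$ for incoherence. We measure the error outside $\mathrm{range}(U)$ in nuclear norm, which costs only $n+q$. Incoherence is then used once, through
\begin{equation}\label{key}
\|HV\|_*=\Big\|\sum_kh_kv_k\ct\Big\|_*\le\max_k\|v_k\|\cdot\|H\|_{2,1}.
\end{equation}
The initialization in \cite{nv} has to locate all of $\mathrm{range}(U)$, including its weakest direction. Ours only has to find anchors, and the strong directions supply these. The weak directions are found by the convex program, whose analysis does not involve the singular values.

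\subsubsection{Limitations}
Our algorithm is slower than those of \cite{nv,gdmin}, because it solves nuclear norm programs. It takes $r$, $\mu$, and either $(d,\beta)$ or $(E_j,\gamma)$ as inputs. The term $qr$ carries a factor $\mu^2$ that it does not have in \eqref{old}. For a flat spectrum our bounds can still be of order $nr^2$. We do not prove that efficient algorithms must pay for $d$ or for $\sum_jE_j^{-2}$.

\section{Proving Theorems \ref{main} and \ref{main2}}\label{sec:proof}
So that the same lemmas serve in Sec.~\ref{sec:noise}, we allow
\begin{equation}\label{noisemodel}
y_{ik}=|a_{ik}\ct x_k|+\nu_{ik},\qquad|\nu_{ik}|\le c_0\|x_k\|,\qquad c_0=\min(\theta/4,1/20),
\end{equation}
with deterministic $\nu_{ik}$. We also allow the solver to return any feasible point within $\eopt$ of the minimum of \eqref{prog}. Put
\[
\mathcal N=\frac1{m_1}\sum_{k}\sum_{i\in\cI}|\nu_{ik}|,\qquad\zeta=\frac2\alpha\,(2K\mathcal N+\eopt).
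\]
With no noise and exact solutions, $\zeta=0$.

\subsection{Lemmas needed for analyzing the iterations}
All five lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Moment matrices]\label{lem:mom}
W.h.p., $\frac12\|x_k\|\le s_k\le\|x_k\|$ for all $k$. Condition on any such values $s_k$. Let the $Y_k$ come from another batch, of size $b$, and let $N_k=Y_k-\E Y_k$.
\begin{enumerate}
\item[(a)] $\E Y_k=\theta_k\xi_k\xi_k\ct$ for some $\theta_k\in[\theta,1]$.
\item[(b)] For a fixed set $S$, fixed weights $\omega_k\in[0,1]$ and a fixed subspace $L$ of dimension $D$, w.h.p.
\[
\Big\|P_L\sum_{k\in S}\omega_kN_kP_L\Big\|\le C\Big(\sqrt{\frac{|S|(D+\ell)}b}+\frac{D+\ell}b\Big).
\]
\item[(c)] For fixed unit vectors $z_k$ and $b\ge C\ell$, w.h.p. $\|[N_1z_1,\dots,N_qz_q]\|\le C\sqrt{(n+q)/b}$.
\end{enumerate}
\end{lemma}
From now on we condition on such values $s_k$.

\begin{lemma}[Offers]\label{lem:offer}
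W.h.p., the following hold throughout the run, with either initialization. Every anchor satisfies $|u_k\ct\xi_k|\ge\alpha$. Every column that declines an offered subspace $L$ satisfies $\|P_L\xi_k\|^2<\tau$.
\end{lemma}

Let $\tilde a_{ik}=a_{ik}\,(a_{ik}\ct x_k)/|a_{ik}\ct x_k|$, so that $\tilde a_{ik}\ct x_k=|a_{ik}\ct x_k|$. Define
\[
\hat\varphi_k(h)=\frac1{m_1}\sum_{i\in\cI}(\re\tilde a_{ik}\ct h)_+,\qquad\varphi_k(h)=\E\hat\varphi_k(h).
\]

\begin{lemma}[Uniform lower bound]\label{lem:unif}
W.h.p., for all $H\in\F^{n\times q}$ simultaneously,
\[
\sum_k\hat\varphi_k(h_k)\ge\sum_k\varphi_k(h_k)-C\sqrt{\frac{n+q}{m_1}}\,\|P_U^\perp H\|_*-C\sqrt{\frac{r+\ell}{m_1}}\,\|H\|_{2,1}.
\]
\end{lemma}

\begin{lemma}[A weak anchor suffices]\label{lem:sharp}
Let $u$ be a unit vector such that $u\ct\xi_k$ is real and at least $\alpha$. If $u\ct h$ is real, then $K\varphi_k(h)-u\ct h\ge\frac\alpha2\|h\|$.
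\end{lemma}

\begin{lemma}[One convex program]\label{lem:prog}
Assume the events of Lemmas \ref{lem:offer} and \ref{lem:unif}, and let $m_1\ge C(w^2(n+q)+r+\ell)$. Consider any iteration, with anchored set $\cA$, estimate $\hat X^t$ and subspace $\hat L$. Let $\cB\supseteq\cA$ be such that $\Xs_\cB$ has rank $r$ and the rows of its $q\times r$ matrix of right singular vectors have norm at most $w$. Put $\Delta=\sum_{k\in\cB\setminus\cA}\|x_k\|$. Then
\[
\Err(\hat X^t,\Xs_\cB)\le2(\Delta+\zeta)\qquad\text{and}\qquad\|P_{\hat L}^\perp\Xs_\cB\|_*\le16w(\Delta+\zeta).
\]
\end{lemma}

\subsubsection{Brief proof sketch}
By Lemma \ref{lem:sharp}, the expected data term in \eqref{prog} grows linearly in the $\ell_{2,1}$ error. By \eqref{key}, the nuclear norm term can cancel only a small part of this growth, and it adds growth in $\|P_U^\perp H\|_*$. These two gains absorb the two error terms of Lemma \ref{lem:unif}. Since that lemma is uniform in $H$, the anchors may depend on the batch $\cI$.

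\subsection{Proof of Theorem \ref{main}}
We combine two claims. The first says that the columns which the initialization leaves unanchored do not cluster around any direction outside $L_0$.

\begin{claim}[Peeling]\label{cl:peel}
Algorithm \ref{alg:peel} uses at most $Cw^2(nd+q)$ measurements per column. W.h.p., the set $S$ of columns that it leaves unanchored satisfies
\begin{equation}\label{seed}
\|P_{L_0}^\perp\Xi_S\|\le\frac1{64w}.
\end{equation}
\end{claim}
\begin{proof}See Appendix \ref{app:peel}.\end{proof}

\begin{claim}[Iterations]\label{cl:iter}
Let $w=\mu\sqrt{r/q}$. Assume \eqref{cond1}, \eqref{seed} and the events of Lemmas \ref{lem:offer} and \ref{lem:unif}. Let $\Delta_t$ and $\Delta_{t+1}$ be the values of $\sum_{k\notin\cA}\|x_k\|$ before and after iteration $t$. Then
\[
\Err(\hat X^t,\Xs)\le2(\Delta_t+\zeta)\qquad\text{and}\qquad\Delta_{t+1}\le\tfrac12(\Delta_t+\zeta).
\]
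\end{claim}
\begin{proof}
Since $r\le w^2q$, condition \eqref{cond1} gives the lower bound on $m_1$ in Lemma \ref{lem:prog}. Apply that lemma with $\cB=[q]$. Its first conclusion is our first bound.

Let $L=L_0+\hat L$, and let $S'\subseteq S$ be the set of columns that decline $L$. Each has $\|P_L^\perp\xi_k\|^2\ge1-\tau\ge1/2$. By the duality of the operator and nuclear norms, and since $L$ contains both $L_0$ and $\hat L$,
\[
\frac{\Delta_{t+1}}2\le\sum_{k\in S'}\|x_k\|\,\|P_L^\perp\xi_k\|^2
=\langle P_L^\perp\Xi_{S'},P_L^\perp\Xs\rangle
\le\|P_{L_0}^\perp\Xi_S\|\,\|P_{\hat L}^\perp\Xs\|_*
\le\frac{\Delta_t+\zeta}4. \qedhere
\]
\end{proof}

Under \eqref{cond1}, the batches other than $\cI$ have total size at most $\lfloor m/2\rfloor$, and all the events above hold w.h.p. Since $\Delta_1\le\|\Xs\|_{2,1}$, Claim \ref{cl:iter} gives $\Delta_t\le2^{1-t}\|\Xs\|_{2,1}+\zeta$. Every iteration but the last anchors a new column, so there are at most $q+1$ iterations. In the last one $\Delta_{t+1}=\Delta_t$, which forces $\Delta_t\le\zeta$. Hence
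\begin{equation}\label{final}
\Err(\hat X^t,\Xs)\le2^{2-t}\|\Xs\|_{2,1}+4\zeta,\qquad\Err(\hat X,\Xs)\le4\zeta.
\end{equation}
Setting $\zeta=0$ proves the recovery statements.

For the running time, take $\eopt=\frac{\alpha\epsilon}8\sum_ks_k$, so that $4\zeta\le\epsilon\|\Xs\|_{2,1}$. Program \eqref{prog} minimizes an explicit Lipschitz convex function over a product of Euclidean balls in real subspaces. The ellipsoid method solves it to this accuracy in time polynomial in $n,q,m$ and $\log(1/\epsilon)$. The other steps are eigenvector computations. \qed

\subsection{Proof of Theorem \ref{main2}}
\begin{claim}[Doubling]\label{cl:double}
Algorithm \ref{alg:double} uses at most $C\sum_{j=1}^rE_j^{-2}\big(\frac{n+q}q+\frac\ell j\big)$ measurements per column. Under Assumption \ref{spread}, w.h.p. it anchors at least $q/2$ columns.
\end{claim}
\begin{proof}See Appendix \ref{app:double}.\end{proof}

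By \eqref{cond2}, all the batches fit, and $m_1$ is large enough for Lemma \ref{lem:prog}. After the initialization, $\Gamma=\sum_{k\in\cA}v_kv_k\ct\succeq\gamma I$. So $\Xs_\cA$ has rank $r$, and the nonzero rows of its matrix of right singular vectors have norms $\|\Gamma^{-1/2}v_k\|\le w$.

Apply Lemma \ref{lem:prog} with $\cB=\cA$, so that $\Delta=0$. It gives $\hat L=\mathrm{range}(U)$, and then every remaining column accepts, by Lemma \ref{lem:offer}. Once $\cA=[q]$, the same lemma gives zero error, and the algorithm stops. \qed

With an inexact solver, the first iteration gives $\|P_{\hat L}^\perp U\|\le16w\zeta/(\sqrt\gamma\sigma_r)$. If this is at most $1/2$, all columns still accept, and the final error is at most $2\zeta$. Thus the running time is polynomial in $n,q,m$ and $\log(\kappa/\epsilon)$.

\section{Stability Guarantee for Noisy LRPR}\label{sec:noise}

\begin{theorem}[Stability to additive noise]\label{noisy}
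Let the measurements follow \eqref{noisemodel}, with noise that is independent of the $a_{ik}$. Under the conditions of Theorem \ref{main}, with probability at least $1-(nq)^{-10}$, the same algorithm returns $\hat X$ with
\[
\Err(\hat X,\Xs)\le\frac Cm\sum_{k=1}^q\sum_{i=1}^m|\nu_{ik}|.
\]
\end{theorem}
\begin{proof}
Condition on the noise, and use \eqref{final} with $\eopt=0$ and $m_1\ge m/2$.
\end{proof}

The stability result of \cite{nv} asks that the noise vector of column $k$ have Euclidean norm at most $c\|x_k\|/(r^2\kappa^4)$. Here each of its entries may be a constant fraction of $\|x_k\|$, and the error bound involves neither $r$ nor $\kappa$. We do assume that the noise is independent of the measurement vectors, which the statement in \cite{nv} does not.

\section{Conclusions}\label{sec:concl}
An incoherent rank-$r$ matrix can be recovered in polynomial time from order $nrd+q(r+\log(nq))$ phaseless column-wise Gaussian measurements, where $d\le r$ is its anchor dimension. The dependence on the rank is therefore linear when the columns share a few dominant directions. For spread right singular vectors, a mild decay of the singular values has the same effect. Two questions remain open: whether these bounds can be reached with the running time of AltGD-Min, and what the best polynomial-time sample complexity is for a given spectrum.

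\appendices

\section{Proofs of the Lemmas}\label{app:lemmas}
We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and use the following standard facts.
\begin{enumerate}
\item[(F1)] A sum of $N$ independent centered variables of bounded sub-exponential norm exceeds $C(\sqrt{Nt}+t)$ in modulus with probability at most $2e^{-t}$ \cite[Thm.~2.8.1]{hdp}.
\item[(F2)] The unit sphere of a $D$-dimensional subspace has a $1/4$-net of size at most $9^{2D}$. An operator norm is at most twice the largest modulus of the bilinear form on such nets. For a Hermitian matrix the quadratic form suffices \cite[Secs.~4.2, 4.4]{hdp}.
\item[(F3)] If an $n\times q$ matrix $G$ has independent centered columns of sub-Gaussian norm at most $\sigma$, then $\|G\|\le C\sigma\sqrt{n+q+t}$ with probability at least $1-2e^{-t}$. This follows from (F2), since $\re z\ct Gz'$ has sub-Gaussian norm at most $C\sigma$ for unit $z,z'$.
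\item[(F4)] For independent uniform signs $\varepsilon_i$ and a bounded set $\mathcal T\subset\mathbb R^N$, $\E\sup_{t\in\mathcal T}\sum_i\varepsilon_i(t_i)_+\le\E\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i$ \cite[Thm.~4.12 and its proof]{lt}.
\item[(F5)] A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\Lambda t$ with probability at most $2e^{-ct^2}$ \cite[Thm.~5.2.2]{hdp}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:mom}}
In both fields, $\E|g|\in[0.79,0.89]$. An average of $C\ell$ copies of $|g|$ is within $1/20$ of its mean w.h.p., and the noise changes $s_k/\|x_k\|$ by at most $1/20$. This gives the bounds on $s_k$.

(a) Write $a_{ik}=g\xi_k+a^\perp$, where $a^\perp\perp\xi_k$ is independent of $g$. The weight $\psi_{ik}=\psi(y_{ik}/s_k)$ depends only on $g$. Hence
\[
\E[\psi_{ik}(a_{ik}a_{ik}\ct-I)]=\E[\psi_{ik}(|g|^2-1)]\,\xi_k\xi_k\ct.
\]
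The coefficient is at most $\E(|g|^2-1)_+\le1$. Without noise it is at least $2\theta$, because $\|x_k\|/s_k\in[1,2]$. As $\psi$ is $1$-Lipschitz, the noise changes it by at most $2c_0\,\E\big||g|^2-1\big|\le4c_0\le\theta$. Now average over the batch.

(b) For a unit $z\in L$, the quantity $b\sum_{k\in S}\omega_kz\ct N_kz$ is a sum of $b|S|$ independent centered variables. Their sub-exponential norms are bounded because $0\le\psi\le1$. Apply (F1) with $t=C(D+\ell)$, and then (F2).

(c) Let $\Pi_k$ project onto $\mathrm{span}\{x_k,z_k\}$. Since $\Pi_k^\perp z_k=\Pi_k^\perp\xi_k=0$,
\[
N_kz_k=\Pi_kN_k\Pi_kz_k+\frac1b\sum_i\psi_{ik}\,(a_{ik}\ct z_k)\,\Pi_k^\perp a_{ik}.
\]
Condition on all the $\Pi_ka_{ik}$. The second terms are then independent centered Gaussian vectors, with covariance at most $b^{-2}\sum_i|a_{ik}\ct z_k|^2\,I$. By (F1), w.h.p. this is at most $(2/b)I$ for all $k$. By (F3) and $\ell\le n+q$, the matrix of second terms has norm at most $C\sqrt{(n+q)/b}$ w.h.p.

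For the first terms, let $t_k=\|\Pi_kN_k\Pi_k\|$. The argument for (b), in dimension at most two, gives $\Pr(t_k\ge t)\le Ce^{-cbt^2}$ for $0\le t\le1$. So the independent variables $b\min(t_k,1)^2$ have bounded sub-exponential norm, and w.h.p. all $t_k\le1$. By (F1), $\sum_kt_k^2\le C(q+\ell)/b$ w.h.p. This bounds the squared Frobenius norm of the matrix of first terms. \qed

\subsection{Proof of Lemma \ref{lem:offer}}
Fix $k$, and consider the modified run in which column $k$ declines every offer. This run never reads $Y_k^{\rm test}$, so the subspaces it offers are independent of $Y_k^{\rm test}$. Each has dimension at most $2r$. There are at most $Cq$ of them, because the loop makes at most $q+1$ offers and $T\le1+\tau^{-1}\log(\mu^2r)\le Cq$. By Lemma \ref{lem:mom}(b) with $S=\{k\}$, w.h.p. all of them satisfy
\begin{equation}\label{testdev}
\|P_L(Y_k^{\rm test}-\theta_k\xi_k\xi_k\ct)P_L\|\le\theta\tau/4.
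\end{equation}
The true run agrees with the modified one up to and including the offer that column $k$ accepts, if there is one. So \eqref{testdev} holds for every subspace on which column $k$ is actually tested. Take a union bound over $k$.

If $\|P_L\xi_k\|^2\ge\tau$, the maximum in the test is at least $\theta\tau-\theta\tau/4$, and the column accepts. If the column accepts, then $|u_k\ct\xi_k|^2\ge\theta_k|u_k\ct\xi_k|^2\ge\theta\tau/2-\theta\tau/4=\alpha^2$. \qed

\subsection{Proof of Lemma \ref{lem:unif}}
Write $a_{ik}=g\xi_k+a^\perp$ as before. Then $\tilde a_{ik}=|g|\xi_k+(\bar g/|g|)a^\perp$, which has the law of
\begin{equation}\label{tildelaw}
|g|\xi_k+a^\perp.
\end{equation}
This is a $1$-Lipschitz function of a standard Gaussian vector, and its sub-Gaussian norm is bounded. Define
\[
\mathcal K=\Big\{H:\sqrt{\tfrac{n+q}{m_1}}\|P_U^\perp H\|_*+\sqrt{\tfrac{r+\ell}{m_1}}\|H\|_{2,1}\le1\Big\},\qquad
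W=\sup_{H\in\mathcal K}\sum_k\big(\varphi_k(h_k)-\hat\varphi_k(h_k)\big).
\]
By positive homogeneity, it suffices to show that $W\le C$ w.h.p.

Let $G$ have columns $G_k=m_1^{-1}\sum_{i\in\cI}\varepsilon_{ik}\tilde a_{ik}$, with independent uniform signs $\varepsilon_{ik}$. Symmetrization and (F4) give $\E W\le2\,\E\sup_{H\in\mathcal K}\re\langle G,H\rangle$. Moreover,
\[
|\langle G,H\rangle|\le\|G\|\,\|P_U^\perp H\|_*+\max_k\|U\ct G_k\|\cdot\|H\|_{2,1}.
\]
The $G_k$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt{m_1}$. So (F3) gives $\E\|G\|\le C\sqrt{(n+q)/m_1}$. Applied to each $U\ct G_k$, with a union bound, it gives $\E\max_k\|U\ct G_k\|\le C\sqrt{(r+\ell)/m_1}$. Hence $\E W\le C$.

In the representation \eqref{tildelaw}, $W$ is a function of independent standard Gaussian vectors. By Cauchy--Schwarz, its Lipschitz constant is at most
\[
\sup_{H\in\mathcal K}\frac{\|H\|_F}{\sqrt{m_1}}\le\sup_{H\in\mathcal K}\frac{\|H\|_{2,1}}{\sqrt{m_1}}\le\frac1{\sqrt{r+\ell}}.
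\]
Now (F5) gives $W\le C$ w.h.p. \qed

\subsection{Proof of Lemma \ref{lem:sharp}}
By homogeneity, take $\|h\|=1$. Write $h=t\xi_k+h'$ with $h'\perp\xi_k$. By \eqref{tildelaw},
\[
\varphi_k(h)=\E\big(|g|\re t+\|h'\|\re g'\big)_+.
\]
If $\varphi_k(h)\ge2/K$, then $K\varphi_k(h)-u\ct h\ge1$ and we are done. By the definition of $K$, and since $\re t\ge-1$, this covers the case $\|h'\|\ge\alpha/8$.

Suppose that $\|h'\|<\alpha/8$. Since $u\ct h=t\,u\ct\xi_k+u\ct h'$ is real, $|\im t|\le\|h'\|/\alpha\le1/8$. Thus $(\re t)^2\ge1-2/64$, and so $|\re t|\ge3/4$. If $\re t\ge3/4$, Jensen's inequality gives $\varphi_k(h)\ge\frac34\E|g|\ge1/2\ge2/K$, and we are done as before. If $\re t\le-3/4$, then $u\ct h\le-3\alpha/4+\alpha/8\le-\alpha/2$, and the claim follows from $\varphi_k\ge0$. \qed

\subsection{Proof of Lemma \ref{lem:prog}}
Multiply each $x_k$, $k\in\cA$, by a scalar of modulus one, so that $u_k\ct\xi_k$ is real and at least $\alpha$. This changes neither the data, nor $P_U$, nor the hypotheses, nor the conclusions. It multiplies $\tilde a_{ik}$ by the same scalar. The norms in Lemma \ref{lem:unif} are invariant under such rotations of the columns of $H$, so that lemma still holds, although the scalars depend on the data. The matrix $\Xs_\cA$ is now feasible for \eqref{prog}. Put
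\[
H=\hat X^t-\Xs_\cB,\qquad\delta_1=\|H\|_{2,1},\qquad\delta_2=\|P_U^\perp H\|_*.
\]

\emph{The nuclear norm term.} Let $\Xs_\cB=\tilde U\tilde\Sigma\tilde V\ct$ be the reduced SVD. As the rank is $r$, we have $\tilde U\tilde U\ct=P_U$. As in \eqref{key}, $\|H\tilde V\|_*\le w\delta_1$. The subgradient inequality for the nuclear norm gives
\begin{align}
\|\hat X^t\|_*&\ge\|\Xs_\cB\|_*+\re\tr(\tilde U\ct H\tilde V)+\|P_U^\perp H(I-\tilde V\tilde V\ct)\|_*\nonumber\\
&\ge\|\Xs_\cA\|_*+\delta_2-2w\delta_1.\label{nuc}
\end{align}

\emph{The data term.} For $k\in\cA$, we have $|a_{ik}\ct(x_k+h_k)|\ge|a_{ik}\ct x_k|+\re\tilde a_{ik}\ct h_k$. So the $(i,k)$ hinge at $\hat X^t$ is at least $(\re\tilde a_{ik}\ct h_k)_+-|\nu_{ik}|$. At $\Xs_\cA$ it is at most $|\nu_{ik}|$.

For $k\notin\cA$, the vector $h_k$ is $-x_k$ or $0$, so $\hat\varphi_k(h_k)=\varphi_k(h_k)=0$. The sums in Lemma \ref{lem:unif} therefore reduce to sums over $\cA$. Also $\sum_{k\in\cA}\|h_k\|=\delta_1-\Delta$, and $u_k\ct h_k$ is real for $k\in\cA$. Lemmas \ref{lem:unif} and \ref{lem:sharp}, with the lower bound on $m_1$, give
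\begin{equation}\label{data}
\sum_{k\in\cA}\big(K\hat\varphi_k(h_k)-u_k\ct h_k\big)\ge\frac\alpha2(\delta_1-\Delta)-\frac\lambda2\delta_2-\frac\alpha8\delta_1.
\end{equation}

\emph{Combining.} By \eqref{nuc}, \eqref{data} and $2\lambda w=\alpha/8$,
\[
\eopt\ge F(\hat X^t)-F(\Xs_\cA)\ge\frac\lambda2\delta_2+\frac\alpha4\delta_1-\frac\alpha2\Delta-2K\mathcal N.
\]
That is, $\delta_2/(16w)+\delta_1/2\le\Delta+\zeta$. This gives the first bound, since $\Err(\hat X^t,\Xs_\cB)\le\delta_1$.

The truncated SVD is a best rank-$r$ approximation in nuclear norm, so $\|P_{\hat L}^\perp\hat X^t\|_*\le\|P_U^\perp\hat X^t\|_*=\delta_2$. Therefore
\[
\|P_{\hat L}^\perp\Xs_\cB\|_*=\|P_{\hat L}^\perp(\hat X^t-H)\tilde V\|_*\le\delta_2+w\delta_1\le16w(\Delta+\zeta),
\]
which is the second bound. \qed

\section{Proofs for the Initializations}\label{app:init}
Each new batch is independent of everything computed before it, so Lemma \ref{lem:mom} applies to it conditionally on the past. We intersect the resulting events with that of Lemma \ref{lem:offer}.

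\subsection{Proof of Claim \ref{cl:peel}}\label{app:peel}
At any step, let $S$ be the unanchored set, and put
\[
\hat Q=\sum_{k\in S}Y_k,\qquad Q=\sum_{k\in S}\theta_k\xi_k\xi_k\ct,\qquad\eta=\|\hat Q-Q\|.
\]

\emph{The loop.} We show by induction that $|S|\le q_t$ before step $t$. This holds for $t=0$. Let $t<T$. If $|S|\le q_{t+1}$ already, there is nothing to prove. Otherwise $|S|\ge q_t/2\ge2d/w^2$. Definition \ref{defd} allows at most $d/w^2$ exceptional columns, so
\[
\tr(P_{L^\star}Q)\ge\theta\beta|S|/2=4\tau|S|.
\]
Lemma \ref{lem:mom}(b) and the batch size give $\eta\le\tau|S|/d$ w.h.p. The offered subspace $L$ maximizes $\tr(P_L\hat Q)$ among subspaces of dimension $d$. Hence
\[
\sum_{k\in S}\|P_L\xi_k\|^2\ge\tr(P_LQ)\ge\tr(P_{L^\star}Q)-2d\eta\ge2\tau|S|.
\]
Each summand is at most $1$, so at least $\tau|S|$ of them are at least $\tau$. These columns accept, and at most $(1-\tau)|S|\le q_{t+1}$ remain.

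\emph{The last step.} Now $|S|\le4d/w^2$. Lemma \ref{lem:mom}(b) and the batch size give $2\eta\le\theta/(64w)^2$ w.h.p. Since $Q$ has rank at most $r$, Weyl's inequality shows that all eigenvalues of $\hat Q$ after the top $r$ are at most $\eta$. So
\[
\theta\,P_{L_0}^\perp\Xi_S\Xi_S\ct P_{L_0}^\perp\preceq P_{L_0}^\perp QP_{L_0}^\perp\preceq P_{L_0}^\perp\hat QP_{L_0}^\perp+\eta I\preceq2\eta I,
\]
which gives \eqref{seed}.

\emph{Sample count.} The numbers $1/q_t$ grow geometrically, so $\sum_{t<T}1/q_t\le w^2/(4\tau d)$. The total size of the batches is thus at most $T+1+C(n+\ell)dw^2$. Here $T+1\le C\mu^2r=Cw^2q$. Since $d\le n$, we also have
\[
d\ell\le d\log(2n)+\tfrac12d^2+\tfrac12\log^2q\le2nd+q.
\]
So the total is at most $Cw^2(nd+q)$. \qed

\subsection{Proof of Claim \ref{cl:double}}\label{app:double}
Let $R^2=\|\Xs\|_F^2/q$. By Markov's inequality, $|\cG|\ge3q/4$. For $k\in\cG$ we have $s_k\le2R$ and $\|x_k\|\le4R$. Since $x_k=U\Sigma v_k$, Assumption \ref{spread} gives
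\begin{equation}\label{spr}
\Xs_S(\Xs_S)\ct\succeq\gamma\,\Xs(\Xs)\ct\qquad\text{whenever }|S|\ge q/4.
\end{equation}
We prove by induction that each subspace $L_j$ computed by the algorithm satisfies
\begin{equation}\label{inv}
\|P_{L_j}\Xs\|_F^2\ge\frac{\theta^3\gamma}{64}E_j\|\Xs\|_F^2.
\end{equation}

\emph{A consequence of \eqref{inv}.} Fewer than $q/4$ columns have $\|P_{L_j}x_k\|^2<\gamma\|P_{L_j}\Xs\|_F^2/q$, since otherwise the set of these columns would violate \eqref{spr}. Together with \eqref{inv} and the properties of $\cG$, this shows that
\begin{equation}\label{half}
\|P_{L_j}\xi_k\|^2\ge\frac{\theta^3\gamma^2E_j}{64\cdot16}=\tau E_j\qquad\text{for at least $q/2$ columns }k\in\cG.
\end{equation}
For $j=r$ we have $E_r=1$, so these columns accept $L_r$, as claimed.

\emph{The case $j=1$.} The mean $Q$ of $\sum_{k\in\cG}s_k^2Y_k$ satisfies
\[
\tfrac{\theta\gamma}4\,\Xs(\Xs)\ct\preceq Q\preceq\Xs(\Xs)\ct,
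\]
by Lemma \ref{lem:mom}(a) and \eqref{spr}. Apply Lemma \ref{lem:mom}(b) with $\omega_k=s_k^2/(4R^2)$. Since $b_1\ge C(n+\ell)/(qE_1^2)$, the deviation from $Q$ has norm at most $\theta\gamma E_1qR^2/16=\theta\gamma\sigma_1^2/16$ w.h.p. The top eigenvector $z$ thus satisfies
\[
\|z\ct\Xs\|^2\ge z\ct Qz\ge\|Q\|-\theta\gamma\sigma_1^2/8\ge\theta\gamma\sigma_1^2/8,
\]
which implies \eqref{inv}.

\emph{From $j$ to $j'=\min(2j,r)$.} Since $b_j\ge C(j+\ell)/E_j^2$, Lemma \ref{lem:mom}(b) gives $\|P_{L_j}N_kP_{L_j}\|\le\theta\tau E_j/4$ for all $k$ w.h.p. So $\cB$ contains the columns in \eqref{half}, and $|\cB|\ge q/2$. For $k\in\cB$ this deviation is at most $\rho_k/2$, and hence
\[
\rho_k/2\le\theta_k|\xi_k\ct z_k|^2\le3\rho_k/2.
\]
Let $M$ be the mean of $\tilde M$ over the second batch, and write $\E Y_k'=\theta_k'\xi_k\xi_k\ct$. For $k\in\cB$, the $k$-th column of $M$ is $D_kx_k$, where
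\[
D_k=\theta_k'\,\frac{s_k}{\|x_k\|}\,\frac{\xi_k\ct z_k}{\sqrt{\rho_k}},\qquad\frac{\theta^2}8\le|D_k|^2\le\frac2\theta.
\]
Let $P^\star$ project onto the top $j'$ left singular vectors of $\Xs$. By \eqref{spr},
\[
\|P^\star M\|_F^2\ge J^2:=\frac{\theta^2\gamma}8E_{j'}\|\Xs\|_F^2.
\]
On $\cB$ we have $s_k\rho_k^{-1/2}\le CR/\sqrt{E_j}$. So Lemma \ref{lem:mom}(c) gives, w.h.p.,
\[
\eta:=\|\tilde M-M\|\le CR\sqrt{\frac{n+q}{b_jE_j}}.
\]
Since $j'\le2j$ and $E_j\le E_{j'}$, the choice of $b_j$ makes $\sqrt{j'}\,\eta\le J/4$. The subspace $L_{j'}$ maximizes $\|P_L\tilde M\|_F$ among subspaces of dimension $j'$, so
\[
\|P_{L_{j'}}M\|_F\ge\|P^\star M\|_F-2\sqrt{j'}\,\eta\ge J/2.
\]
Finally, $\|P_{L_{j'}}\Xs\|_F^2\ge\frac\theta2\|P_{L_{j'}}M\|_F^2\ge\theta J^2/8$. This is \eqref{inv} for $j'$, with the same constant.

\emph{Sample count.} At most three batches of size $b_j$ are used for each power of two $j\le r$. Since $E_i$ is nondecreasing in $i$,
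\[
\frac j{E_j^2}\le2\sum_{j/2<i\le j}\frac1{E_i^2},\qquad\frac1{E_j^2}\le2\sum_{j/2<i\le j}\frac1{iE_i^2}.
\]
Summing over these $j$ gives the stated count. \qed

\end{document}
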